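# Approximate Concurrent Flow for Evenly Spread Demands in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study concurrent flow in directed networks whose demands are spread over many pairs of nodes. Suppose that $\epsilon$ is fixed, capacities are polynomially bounded, and all pairs have demands within a constant factor of one another. We give a Monte Carlo algorithm that finds an implicitly represented $\epsilon$-optimal flow using $\tilde O(\sqrt m)$ minimum-cost flow computations and $\tilde O(m^{5/4}n^{1/2})$ additional time. On sparse networks the total is $\tilde O(n^{7/4})$, while earlier bounds are at least quadratic. For equal capacities the time is $\tilde O(m^{3/2})$.

## 1 Introduction

In the *concurrent flow* problem we are given a directed network and demands between pairs of nodes. The task is to find the least $\lambda^*$ such that all demands can be shipped together once the capacities are multiplied by $\lambda^*$. A flow that fits in capacities multiplied by $(1+\epsilon)\lambda^*$ is *$\epsilon$-optimal*. We write $n$, $m$ and $k$ for the numbers of nodes, arcs and commodities. A central case is the *all-pairs* problem, in which every pair of nodes has the same demand. Its dual is the Leighton–Rao relaxation of sparsest cut [14].

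Following Shahrokhi and Matula [18], Klein et al. [12] and Leighton et al. [13], Goldberg [8] showed that an expected $O(k(\epsilon^{-2}\log\frac n\epsilon+\log k\log n))$ minimum-cost flow computations yield an $\epsilon$-optimal flow. Radzik [17] obtained a comparable deterministic bound, and Madry [15] gave an algorithm running in $\tilde O((m+k)n\epsilon^{-2})$ time. Chen, Graur and Sidford [5], using the minimum-cost flow algorithm of [6], achieved $m^{1+o(1)}k/\epsilon$ time. Since commodities with a common source can be merged, $k$ may be replaced by $\min\{k,n\}$ in their bound.

For the all-pairs problem, each of these bounds is at least $mn$, the cost of one shortest path tree per source. Haeupler et al. [9] go below this cost, but only for undirected networks and with a large constant approximation factor.

We show that most sources never need a shortest path tree of their own. Our bounds involve two parameters, defined in Section 2. The parameter $\rho$ measures how concentrated the demands are compared with a product demand. The parameter $\kappa$ measures how much harder that product demand is to route. Let $O^*$ hide factors polynomial in $\log m$, $1/\epsilon$ and $\kappa$. For polynomially bounded data and $\rho\le m$, we find an $\epsilon$-optimal flow with high probability using

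$$O^*(\sqrt m)\ \text{ minimum-cost flow computations and }\ O^*(\sqrt\rho\; m^{5/4}n^{1/2})\ \text{ additional time.}$$

If all capacities are equal, the total time is $O^*(\sqrt\rho\; m^{3/2})$.

For the all-pairs problem $\rho=\kappa=1$. With $\epsilon$ fixed, our bounds then improve on $mn$ by a polynomial factor whenever $m\le n^{2-\Omega(1)}$. On sparse networks they are smaller than the number of commodities, so the flow is given implicitly: the output is an estimate of $\lambda^*$ and a data structure that samples a route for any given pair. We do not improve the known bounds for arbitrary demands, and our dependence on $\epsilon$ is worse than that of [5, 8].

The main idea is a different way to randomize. The algorithm of [8] samples commodities, and betweenness estimation [4] samples sources. In either case $N$ samples reduce the variance by a factor of $N$. We sample $N$ sources and $N$ sinks and subtract the contribution of the pairs they form. By Hoeffding's decomposition [11], this reduces the variance by a factor of $N^2$. To use this estimator we need routings that can be evaluated from either end and that approach the optimum in few rounds.

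Our construction of such routings uses several known tools:

- exponentially weighted paths [2, 7, 10];
- exponential tolls with rejection [1];
- random hubs [19] and capacity doubling [3];
- routing through a random intermediate node [20];
- the packing framework of [16].

Section 2 fixes notation. Section 3 shows that a small part of the demand may be left unrouted. Section 4 introduces exponential routings and the estimator. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 contains remarks.

## 2 Definitions and Notation

The network is a directed graph $G=(V,E)$ with positive capacities $u$ and $n\le m\le n^2$. The demand from $s$ to $t$ is $d(s,t)\ge0$, with $d(s,s)=0$, and can be looked up in constant time. We assume $0<\lambda^*<\infty$. As in [8], $a\circ b$ is the inner product of vectors indexed by arcs. We write $dist_\ell$ for distance under lengths $\ell$, and $dist^h_\ell$ for distance along walks of at most $h$ arcs.

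A *routing* assigns to each pair $(s,t)$ with positive demand a distribution on walks from $s$ to $t$. Its *flow* $f(e)$ is the sum over pairs of $d(s,t)$ times the expected number of traversals of $e$. Its *congestion* is $\max_e f(e)/u(e)$. The least possible congestion is $\lambda^*$.

A *partial routing* may *reject* a pair instead of choosing a walk. Let $r(s,t)$ be $d(s,t)$ times the probability of rejection. Put $r^+(v)=\sum_t r(v,t)$, $r^-(v)=\sum_s r(s,v)$ and $|r|=\sum_{s,t}r(s,t)$.

The input includes a probability vector $\pi$ on $V$ and numbers $1\le\rho\le m$ and $\kappa\ge1$. The *product demand* is $d_0(s,t)=\pi(s)\pi(t)$ for $s\ne t$. We require that, after scaling $d$ by a common factor,

$$\sum_t d(v,t)\le\pi(v)\quad\text{and}\quad\sum_s d(s,v)\le\pi(v)\qquad\text{for all }v, \tag{1}$$

$$d\le\rho\, d_0, \tag{2}$$

$$d_0\text{ has a routing of congestion at most }\kappa\lambda^*. \tag{3}$$

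Here are two examples.

- If $d_0/C\le d\le d_0$, we may take $\rho=1$ and $\kappa=C$. This covers all-pairs demands on any set of terminals whose values are within a factor $C$ of one another.
- Suppose the $k$ commodities have equal demands and are the edges, in both directions, of a regular graph on $V$ with conductance $\Phi$. With $\pi$ uniform we may take $\rho=n^2/k$. By [14], $d_0$ can be routed in that graph, with $d$ as capacities, at congestion $O(\Phi^{-1}\log n)$. Hence we may take $\kappa=O(\Phi^{-1}\log n)$.

We assume that $\epsilon$, $\kappa$ and all nonzero values of $u$, $d$ and $\pi$ lie between $m^{-O(1)}$ and $m^{O(1)}$, and that $\epsilon\le1/4$. Real arithmetic, including exponentiation, has unit cost. Let $L=\lceil C_0\log m\rceil$ for a sufficiently large constant $C_0$. "With high probability" means with failure probability at most any desired inverse polynomial in $m$. The auxiliary parameters $\sigma,\delta,\xi$ used below all have reciprocals $O^*(1)$, and $\delta,\xi\le1/8$.

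**Theorem 2.1** [6] A minimum-cost flow in a network with $M$ arcs and polynomially bounded integer data can be found with high probability in $M^{1+o(1)}$ time.

## 3 Relaxed Routings

Call a partial routing *$\sigma$-relaxed* if $r^+(v)\le\sigma\pi(v)$ and $r^-(v)\le\sigma\pi(v)$ for all $v$. Such a routing may reject some pairs entirely. It can nevertheless be completed.

**Lemma 3.1**

(a) A $\sigma$-relaxed routing of $d$ with congestion $\lambda$ and a routing of $d_0$ with congestion $\lambda_0$ give a routing of $d$ with congestion at most $\lambda+2\sigma\lambda_0$.

(b) A $\frac14$-relaxed routing of $d_0$ with congestion $\lambda$ gives a routing of $d_0$ with congestion at most $2\lambda$.

In both cases, sampling a walk for a given pair takes an expected $O(1)$ samples from the given routings.

*Proof.* When $(s,t)$ is rejected, draw a node $w$ from $\pi$ and replace the pair by the two *legs* $(s,w)$ and $(w,t)$. A leg with equal ends needs no walk. The demand that the legs place on a pair $v\ne w$ is

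$$r^+(v)\pi(w)+\pi(v)r^-(w)\le2\sigma\, d_0(v,w).$$

For (a), send the legs by the routing of $d_0$.

For (b), treat the legs recursively. By induction, the legs of generation $i$ have demand at most $2^{-i}d_0$, which gives the congestion bound. A leg with one end at $v$ and the other drawn from $\pi$ is rejected with probability $r^{\pm}(v)/\pi(v)\le1/4$. So for every starting pair, the expected number of rejections at least halves in each generation. ∎

## 4 Exponential Routings

Throughout this section the network has $M=O(m)$ arcs and $O(n)$ nodes. The demand has total at most 1 and satisfies $d(s,t)\le\rho\,p(s)q(t)$ for given probability vectors $p$ and $q$.

Fix $h\ge1$ and arc costs $c(e)\ge\delta/h$, and put $\beta=Lh/\delta^2$. The *weight* of a walk $P$ is $w(P)=e^{-\beta c(P)}$. The weights of all arcs sum to at most $\eta=Me^{-L}$. Let $Z(s,t)$ be the total weight of the walks from $s$ to $t$, and let $Z^*=Z+e^{-\beta}$.

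The *exponential routing* chooses $P$ with probability $w(P)/Z^*(s,t)$ and otherwise rejects. Thus rejection behaves like a walk of cost 1. The *truncation* of this routing by an arc set $B$ also rejects whenever the chosen walk meets $B$. Let $Z_B$ be the analogue of $Z$ for walks that avoid $B$.

**Lemma 4.1** For $s\ne t$ we have $e^{-\beta}\le Z^*(s,t)\le3$. The exponential routing traverses any given arc at most twice in expectation. Its expected cost, counting 1 for rejection, is at most $\min\{1,dist_c(s,t)\}+3\delta$.

*Proof.* All nonempty walks together weigh at most $\eta/(1-\eta)\le1/2$. This gives the bound on $Z^*$.

From a walk that uses $e$ at least $j+1$ times, where $j\ge1$, remove the closed subwalk between the first two uses. This shows that such walks weigh at most half as much as those using $e$ at least $j$ times. The second claim follows.

Let $c^*=\min\{1,dist_c(s,t)\}$, let $\bar c$ be the expected cost, and let $\mathcal H$ be the entropy of the distribution. Then $\beta\bar c=\mathcal H-\ln Z^*\le\mathcal H+\beta c^*$. Count rejection as having no arcs. Since $\sum_P(2M)^{-|P|}\le2$ and $|P|\le c(P)h/\delta$, Gibbs' inequality gives

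$$\mathcal H\le\ln2+E|P|\cdot\ln(2M)\le\delta\beta(1+\bar c).$$

Hence $\bar c\le(c^*+\delta)/(1-\delta)\le c^*+3\delta$. ∎

Sums over walks can be computed in the manner of Dijkst's algorithm, as in Dial's traffic assignment method [7]. Given $b:V\to R^+$, a *sweep* computes $x(v)=\sum_s b(s)Z(s,v)$ for all $v$, or the analogous sums in the reverse direction. It may be run with the arcs of $B$ removed.

**Lemma 4.2** A sweep takes $\tilde O(m)$ time and gives every entry with relative error $O(n\eta)$.

*Proof.* Start with labels $\hat x=b$. Repeatedly *scan* the unscanned node $v$ of largest label: for each arc $e=(v,v')$ with $v'$ unscanned, add $w(e)\hat x(v)$ to $\hat x(v')$. A scan raises the largest unscanned label by a factor of at most $1+\eta$. So a node scanned later than $v$ has final label at most $2\hat x(v)$.

The exact vector satisfies $x=b+(W_1+W_2)x$. Here the matrix $W_1$ holds the weights of arcs that go forward in scanning order, and $W_2$ holds the rest. The computed vector satisfies $\hat x=b+W_1\hat x$.

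We have $W_1\hat x\le\hat x$ and $W_1$ is nilpotent, so $(I-W_1)^{-1}\hat x\le O(n)\hat x$. Also $W_2\hat x\le2\eta\hat x$. Therefore

$$\hat x\le x=\sum_{i\ge0}\big((I-W_1)^{-1}W_2\big)^i\hat x\le(1+O(n\eta))\hat x.\qquad∎$$

By the choice of $L$, this error is an arbitrarily small inverse polynomial. It is absorbed by the slack in the estimates below, and we ignore it until we discuss the output.

The next lemma is the source of our speedup.

**Lemma 4.3** Let $F$ be the sum of the flows of $j$ exponential routings, possibly truncated. For any integer $N\ge1$, $O(jNL)$ sweeps give a vector $\hat F$ such that, with high probability,

$$|\hat F(e)-F(e)|\le 3\sqrt{\rho F(e)}\,/N\qquad\text{for all }e.$$

*Proof.* Consider one routing, with flow $f$, and one arc $e=(v,v')\notin B$. Define

$$g(s,t)=\frac{d(s,t)}{p(s)q(t)}\cdot\frac{Z_B(s,v)\,w(e)\,Z_B(v',t)}{Z^*(s,t)}.$$

The second factor is the expected number of traversals of $e$. Hence $0\le g\le2\rho$, and $Eg=f(e)$ when $s\sim p$ and $t\sim q$.

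Draw $s_1,\dots,s_N$ from $p$ and $t_1,\dots,t_N$ from $q$, independently, and put

$$X=\frac1N\sum_a E_t\,g(s_a,t)+\frac1N\sum_b E_s\,g(s,t_b)-\frac1{N^2}\sum_{a,b}g(s_a,t_b).$$

Let $g_0=g-E_tg-E_sg+Eg$. Then

$$X-f(e)=-N^{-2}\sum_{a,b}g_0(s_a,t_b).$$

The function $g_0$ has mean zero in each variable when the other is fixed. So the $N^2$ terms have mean zero and are uncorrelated. Since $g_0$ is an orthogonal projection of $g$, we have $Eg_0^2\le Eg^2\le2\rho f(e)$. Thus $X$ is unbiased and has variance at most $2\rho f(e)/N^2$.

For a fixed $s$ and nonnegative weights $\gamma$, three sweeps give $\sum_t\gamma(t)g(s,t)$ for all arcs at once. Two sweeps compute $Z^*(s,\cdot)$ and $Z_B(s,\cdot)$. A reverse sweep then performs the sum over $t$. Taking $\gamma$ to be $q$, and then the empirical distribution of the $t_b$, gives the first and third terms of $X$. The second term is symmetric. So $X$ costs $O(N)$ sweeps.

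Add independent estimates for the $j$ routings. By Chebyshev's inequality, the sum has the required accuracy on a given arc with probability at least $7/9$. Take the median of $O(L)$ repetitions. ∎

## 5 Algorithm Description

The algorithm reduces the problem to $O^*(1)$ *subproblems*. A subproblem consists of capacities $u$, lengths $\ell\ge0$ and a demand as in Section 4. The *cost* of a partial routing is $\ell\circ f+|r|$. We seek nearly optimal cost, but we tolerate congestion $O^*(1)$.

**Short walks** The procedure $\mathrm{Short}(h,\xi)$ is meant to compete with walks of at most $h$ arcs. It first *closes* every arc with $u(e)<\delta/M$; closed arcs are not used. Each open arc gets a toll $y(e)=\delta/h$. Put

$$R=\lceil\beta/\delta\rceil,\qquad \omega(e)=Ru(e)/\delta,\qquad N=\Big\lceil\frac{13L}{\xi\delta}\sqrt{\rho/\omega_{\min}}\Big\rceil,$$

where $\omega_{\min}$ is the least value of $\omega$ on an open arc. For $i=1,\dots,R$, round $i$ does the following.

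1. Form the exponential routing on the open arcs with costs $\ell+y$. Estimate its flow $g^i$ by Lemma 4.3. Let $B_i$ be the set of arcs whose estimate is at least $\omega(e)$.
2. Truncate the routing by $B_i$, and let $f^i$ be the resulting flow.
3. Compute an estimate $\hat F^i$ of $F^i=f^1+\dots+f^i$. To do so, apply Lemma 4.3 to each dyadic block of rounds when the block ends, and add the estimates for the at most $L$ blocks that make up $\{1,\dots,i\}$.
4. Double $y(e)$ if $e\in B_i$, or if $\hat F^i(e)$ has grown by at least $\omega(e)$ since the last doubling of $y(e)$ (since the start, if there was none). Close $e$ once $y(e)\ge2$.

The result is the uniform mixture of the $R$ truncated routings. The procedure also returns vectors $\bar f$ and $\phi$. On the arcs that were open at the start,

$$\bar f=\hat F^R/R+\xi u/2,\qquad \phi=y-\delta/h.$$

On the other arcs, $\bar f=0$ and $\phi=1$.

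**Long walks** The middle parts of long walks are shipped explicitly by a *router*. It serves a sequence of *batches* whose total amount is at most a given number $A$. A batch asks to send amounts $z(w)$ from one node $v$ to other nodes $w$.

The router replaces each arc $e$ by parallel copies $e_0,\dots,e_L$. Copy $e_i$ has capacity $Au(e)/\delta$ and toll $2^i\delta/n$. Its cost is this toll plus $\ell(e)$ rounded down to a multiple of $\delta/n$; in particular the cost is at least $\ell(e)$. A batch is served by one minimum-cost flow computation, with additional uncapacitated arcs $(v,w)$ of cost 1 that stand for rejection. Capacity that has been used is never released.

Let $\Delta(v,w)$ be the smaller of 1 and the cost of a cheapest path on copies that are not exhausted. These values never decrease.

**Solving a subproblem** Choose a set $H$ of *hubs* by drawing $\lceil\sqrt m\rceil$ nodes uniformly and independently. Let $J=H^2\cup\{(v,v):v\in V\}$.

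The network $G^+$ consists of two copies of $G$, with the original lengths and capacities, and a *link* for each $(v,w)\in J$. The link leads from $v$ in the first copy to $w$ in the second. Demands go from the first copy to the second, so every walk uses exactly one link. Note that $G^+$ has $O(m)$ arcs.

Link $j$ has a capacity $a(j)$, initially $1/|J|$. Put

$$h_0=\lceil Ln/\sqrt m\rceil,\quad h=2h_0+1,\quad Q=\lceil L/\delta\rceil,\quad \xi=\delta/Q,$$

$$K=5L/\delta,\quad Q'=Q+\lceil6QK/\delta\rceil.$$

Start a router with $A=2Q'$. Repeat the following *trial* until $Q$ trials have succeeded.

1. Give each link $j$ the length $\Delta(j)$, and run $\mathrm{Short}(h,\xi)$ on $G^+$.
2. Ask the router to send $\bar f(j)$ between the ends of each link $j$ with distinct ends. This takes $|H|$ batches. Let $\Delta'$ be the new values of $\Delta$.
3. The trial *succeeds* if $\sum_j\bar f(j)(\Delta'(j)-\Delta(j))\le\delta$. In that case, double $a(j)$ for every link with $\phi(j)>\delta$.

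A trial defines a partial routing in $G$. Take a walk from $\mathrm{Short}$ and replace its link by a random path from a decomposition of the router's flow for that link. Reject if that path is a rejection arc.

The *flow bound* of the trial is the sum of the router's flow in this trial and of $\bar f$ on the two copies of $G$. The subproblem returns the uniform mixture of the successful trials, together with the average of their flow bounds.

**Main loop** To look for a $\sigma$-relaxed routing, where $\sigma\le1/4$, guess $\lambda$ and multiply the capacities by it. Add a node $o$ and, for each $v$ with $\pi(v)>0$, arcs $(v,o)$ and $(o,v)$ of capacity $\sigma\pi(v)/3$. These arcs only account for rejections: their flows are defined to be $r^+(v)$ and $r^-(v)$.

Let $\delta=c_0\epsilon\sigma/L^2$ for a small constant $c_0$, and let $\Lambda=O^*(1)$ be the bound in Lemma 6.4. Give each arc a multiplier $\theta(e)=1$. Perform $\lceil\Lambda L/\epsilon^2\rceil$ iterations of the following steps.

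1. Set $\ell(e)=\theta(e)/\big(u(e)\sum_{e'}\theta(e')\big)$, so that $\ell\circ u=1$.
2. Put $v$ in the class $S_i$ for the least $i\ge0$ with $\ell(v,o)\le2^i$. Define classes $T_j$ in the same way from $\ell(o,v)$.
3. For each pair of nonempty classes, let $\mu=\min\{\pi(S_i),\pi(T_j)\}$ and $\Gamma=2^i+2^j$. Solve the subproblem on $G$ with demand $d/\mu$ restricted to $S_i\times T_j$, capacities $u/\mu$ and lengths $\ell/\Gamma$. Take $p$ and $q$ to be $\pi$ conditioned on $S_i$ and on $T_j$.
4. Combine the results into a partial routing of $d$. On $E$, let $\bar f$ be the sum of the flow bounds, each multiplied by its $\mu$. On the arcs at $o$, let $\bar f$ be upper estimates of $r^\pm(v)$ with error at most $\delta\pi(v)$.
5. If $\ell\circ\bar f>1+\epsilon$, discard the guess. Otherwise multiply each $\theta(e)$ by $\exp\big(\epsilon\bar f(e)/(\Lambda u(e))\big)$.

If the guess is not discarded, return the uniform mixture of the iterations. We find $\lambda$ by binary search over the powers of $1+\epsilon$.

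## 6 Algorithm Analysis

There are polynomially many random estimates, and we assume throughout that all of them are accurate. We begin with the short walks.

**Lemma 6.1** The procedure $\mathrm{Short}$ returns a partial routing, with flow $f$, such that

(a) $f\le\bar f\le f+\xi u$ and $\bar f\le Ku$;

(b) $\phi\circ u\le5\delta$, and $\phi(e)=0$ whenever $u(e)\ge1$;

(c) $\ell\circ f+|r|\le\sum_{s,t}d(s,t)\min\{1,dist^h_{\ell+\phi}(s,t)\}+8\delta$.

It uses $O^*(h+\sqrt{\rho h/\nu})$ sweeps, where $\nu=\max\{\min_e u(e),\,\delta/M\}$.

*Proof.* Fix an arc that is open at the start, and drop it from the notation. The error in step 1 is at most $\sqrt{g^i\omega}/4$. Hence $g^i\ge\omega/2$ if the arc is in $B_i$, and $g^i\le2\omega$ otherwise. In either case $f^i\le2\omega$.

The doublings of the toll divide the rounds into *epochs*. The arc is open during at most $L$ of them. We show by induction on $i$ that

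$$F^i\le4L\omega\qquad\text{and}\qquad|\hat F^i-F^i|\le\xi\delta\omega/2. \tag{4}$$

Before the last round of an epoch, the estimate has grown by less than $\omega$. By the inductive hypothesis, the true flow has grown by at most $2\omega$. The last round adds at most $2\omega$. The same holds for the current, unfinished epoch, and the first inequality follows. By Lemma 4.3 and the Cauchy–Schwarz inequality, the error is then at most $3\sqrt{\rho LF^i}/N\le\xi\delta\omega/2$. This proves (4). Dividing (4) by $R$ gives (a).

Whichever rule ends an epoch, the values $g^i$ in that epoch sum to at least $\omega/2$. The toll is constant during the epoch. So the doubling raises $u(e)y(e)$ by at most

$$\frac{2\delta}{R}\sum_{i\text{ in the epoch}}y(e)g^i(e).$$

By Lemma 4.1, $y\circ g^i\le2$ in every round. Hence all doublings together contribute at most $4\delta$ to $\phi\circ u$. The arcs closed at the start contribute at most $\delta$. If $u(e)\ge1$, then $\omega/2\ge4R$, whereas $\sum_i g^i\le2R$, so the toll never doubles. This proves (b).

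For (c), fix a pair $(s,t)$. Closed arcs have $\phi\ge1$. So a walk whose $(\ell+\phi)$-length is below 1 is open in every round. If it has at most $h$ arcs, its cost in any round exceeds that length by at most $\delta$. By Lemma 4.1, each untruncated routing therefore costs the pair at most

$$\min\{1,dist^h_{\ell+\phi}(s,t)\}+4\delta.$$

Let $x_i$ be the probability that the walk chosen in round $i$ meets $B_i$. Truncation adds at most $x_i$ to the cost. Doubling the tolls on $B_i$ at least halves the weight of every such walk, and no weight increases. So $Z^*(s,t)$ is multiplied by at most $1-x_i/2$. Since $e^{-\beta}\le Z^*\le3$, we get

$$\sum_i x_i\le2(\beta+\ln3)\le4\delta R.$$

Averaging over the rounds gives (c).

The number of sweeps is $O(RNL^2)$. The stated bound follows from $R=O^*(h)$ and $\omega_{\min}\ge R\nu/\delta$. ∎

**Lemma 6.2** The router's total flow is at most $O(LA/\delta)\,u$. The cost of a batch is at most $\sum_w z(w)\Delta(v,w)$, with $\Delta$ taken after the batch. At any time there is a vector $\psi\ge0$ with $\psi\circ u\le\delta$ such that

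$$\Delta(v,w)\le\ell(P)+\psi(P)+\delta$$

for every simple path $P$ from $v$ to $w$.

*Proof.* The first claim follows from the capacities of the copies.

Suppose a flow path to $w$ cost more than $\Delta(v,w)$. Then some of its flow could be moved to a cheaper path with spare capacity, or to the rejection arc. This contradicts optimality and proves the second claim. In particular, the total cost of all batches is at most $A$. Copies of cost above 1, such as $e_L$, are never used.

Let $e_i$ be the first copy of $e$ that is not exhausted, and put $\psi(e)=(2^i-1)\delta/n$. The bound on $\Delta$ holds because $P$ has fewer than $n$ arcs. Moreover, $\psi(e)$ is the sum of the tolls of $e_0,\dots,e_{i-1}$, each of which carries $Au(e)/\delta$ units. Hence $(A/\delta)\,\psi\circ u\le A$. ∎

**Lemma 6.3** Solving a subproblem takes $O^*(\sqrt m)$ minimum-cost flow computations and $O^*(\sqrt\rho\,m^{1/4}n^{1/2})$ sweeps and shortest path computations. The returned flow bound $\bar f$ satisfies $f\le\bar f\le O^*(1)\,u$. If the demand has a routing with flow $f^*\le u$, fixed in advance, then with high probability

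$$\ell\circ\bar f+|r|\le\ell\circ f^*+\delta\,\ell\circ u+O(\delta). \tag{5}$$

*Proof.* We first count the trials. By Lemma 6.1(b), the links with $\phi(j)>\delta$ have total capacity at most 5. Hence $\sum_j a(j)\le6Q$ at all times.

Over the whole run, $\Delta(j)$ grows by at most 1, and $\bar f(j)$ never exceeds $K$ times the final value of $a(j)$. So the sums tested in step 3 add up to at most $6QK$, and there are at most $Q'$ trials. A trial requests at most $1+6Q\xi\le2$ units, so the router's limit $A$ is respected.

The bounds on $\bar f$ follow from Lemmas 6.1(a) and 6.2. The operation counts follow from $|H|=O(\sqrt m)$, $h=O^*(n/\sqrt m)$ and $\nu\ge\delta/M$. Here we use $\sqrt m\le m^{1/4}n^{1/2}$.

To prove (5), we may assume that $f^*$ uses simple paths. Call a path *covered* if it has at most $2h_0$ arcs, or if it has a hub among its first $h_0$ nodes and another among its last $h_0$ nodes. A given path is uncovered with probability at most $2e^{-L}$. By Markov's inequality, with high probability the uncovered paths carry at most $\delta$ units of demand.

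Each covered path $P$ gives a walk in $G^+$ with at most $h$ arcs. This walk follows $P$, except that one link $j(P)$ replaces the part between the two hubs. If $P$ has at most $2h_0$ arcs, the link is $(t,t)$, where $t$ is its last node. Let $z^*(j)$ be the demand on the covered paths with $j(P)=j$.

Fix a successful trial, and apply Lemma 6.1(c) with these walks. Lemma 6.2 bounds the length of each link by the length and tolls of the subpath it replaces. The tolls $\psi$, and the tolls $\phi$ on the two copies of $G$, contribute $O(\delta)$ in total because $f^*\le u$. Links with $\phi(j)\le\delta$ contribute at most $\delta$ more. Every other path is charged 1. So the cost of the result of $\mathrm{Short}$ in $G^+$ is at most

$$\ell\circ f^*+O(\delta)+\sum_{j:\,\phi(j)>\delta}z^*(j). \tag{6}$$

We now pass from $G^+$ to $G$. By Lemma 6.2, the router's length and rejections total at most

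$$\sum_j\bar f(j)\Delta'(j)\le\sum_j\bar f(j)\Delta(j)+\delta\le\sum_j f(j)\Delta(j)+7\delta.$$

The last sum is what $\mathrm{Short}$ paid for the links. Replacing $f$ by $\bar f$ on the two copies of $G$ adds at most $2\xi\,\ell\circ u\le\delta\,\ell\circ u$. Hence, for this trial, the left side of (5) exceeds (6) by at most $\delta\,\ell\circ u+O(\delta)$.

Finally, $a(j)$ doubles in each successful trial with $\phi(j)>\delta$, and $\phi(j)=0$ once $a(j)\ge1$. So each link occurs in the last sum of (6) at most $L$ times. Since $\sum_j z^*(j)\le1$, that sum averages at most $L/Q\le\delta$ over the successful trials. ∎

**Lemma 6.4** In each iteration of the main loop, $f\le\bar f\le\Lambda u$ for some $\Lambda=O^*(1)$ that does not depend on $\ell$. If $\lambda\ge\lambda^*$, then $\ell\circ\bar f\le1+\epsilon$ with high probability. The estimates in step 4 take $O^*(\rho)$ sweeps.

*Proof.* We first check that the subproblems meet the assumptions of Section 4. By (1), the demand on $S_i\times T_j$ is at most $\mu$. By (2) and the inequality $\pi(S_i)\pi(T_j)\le\mu$, we have $d/\mu\le\rho\,pq$ on this set.

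Since $\ell\circ u=1$, the arcs at $o$ have polynomially bounded lengths. So there are at most $L$ classes of each kind. The bound on $\bar f$ follows from Lemma 6.3 and from $r^\pm\le\pi$.

To estimate $r^+$, draw $t$ from $\pi$. For each subproblem that involves $t$, draw one of its successful trials and one of that trial's rounds. Two reverse sweeps then give the rejection probability of $(s,t)$ for all $s$ in that subproblem. In the sweep for $Z_B$, each link's weight is multiplied by the fraction of its request that the router shipped.

Multiply this probability by $d(s,t)/(\pi(s)\pi(t))$. The result lies in $[0,\rho]$ and has mean $r^+(s)/\pi(s)\le1$. By a Chernoff bound, $O(\rho L/\delta^2)$ samples determine all these means to within $\delta/2$. Adding $\delta/2$ gives the upper estimates. The estimates of $r^-$ are symmetric.

Now suppose that $\lambda\ge\lambda^*$, and fix a routing with flow $f^*\le u$. Apply (5) to its restriction to each $S_i\times T_j$, multiply by $\Gamma\mu$, and add. The number $\Gamma$ bounds $\ell(s,o)+\ell(o,t)$ for the pairs in the subproblem, so the rejection terms pay for the arcs at $o$. The estimates in step 4 add $O(\delta/\sigma)$. We obtain

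$$\ell\circ\bar f\le\ell\circ f^*+\delta L^2+O(\delta/\sigma)+O(\delta)\sum_{i,j}\Gamma\mu.$$

Now $\Gamma\mu\le2^i\pi(S_i)+2^j\pi(T_j)$, and

$$\sum_i2^i\pi(S_i)\le1+2\sum_v\ell(v,o)\pi(v)\le1+6/\sigma.$$

The same bound holds for the classes $T_j$. Hence $\sum\Gamma\mu=O(L/\sigma)$. The claim follows from $\ell\circ f^*\le1$ and the choice of $\delta$. ∎

**Lemma 6.5** With high probability, the search returns a guess $\lambda\le(1+\epsilon)\lambda^*$ and a $\sigma$-relaxed routing of congestion at most $(1+4\epsilon)\lambda$. This routing can be sampled for any given pair in $\tilde O(m)$ time.

*Proof.* The value $\lambda^*$ lies between $m^{-O(1)}$ and $m^{O(1)}$, so $O(L)$ guesses suffice. By Lemma 6.4, only guesses below $\lambda^*$ are discarded. This gives the bound on $\lambda$.

Consider a guess that is not discarded. For $0\le x\le\epsilon$ we have $e^x\le1+(1+\epsilon)x$. So each iteration multiplies $\sum\theta$ by at most $\exp(\epsilon(1+\epsilon)^2/\Lambda)$. Compare a single multiplier with this sum at the end. For every arc, the average of $\bar f(e)/u(e)$ over the iterations is at most

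$$(1+\epsilon)^2+\epsilon\le1+4\epsilon.$$

This gives the congestion bound. On the arcs at $o$, it gives $r^\pm\le2\sigma\pi/3$.

We store the tolls, open arcs and sets $B_i$ of all rounds, together with the flows of all batches. To sample for $(s,t)$, choose an iteration, a successful trial of the pair's subproblem, and a round. Sweep from $s$ to compute $Z_B(s,\cdot)$ and $Z^*(s,t)$, and decide whether to reject. If the pair is accepted, trace back from $t$, choosing each arc in proportion to its contribution to the current label. Expand the link by tracing back through the acyclic flow of its batch.

Finally, multiply the acceptance probability by $1-O(n\eta)$, with a large enough constant. By Lemma 4.2, no walk is then more likely than in the exact routing. So the flows do not increase, and by (1) the rejections increase by less than $\sigma\pi/3$. ∎

We can now prove the main result.

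**Theorem 6.6** Suppose that the data are polynomially bounded and that the demands satisfy (1)–(3) with $\rho\le m$. With high probability, the algorithm finds an $\epsilon$-optimal routing and a number between $\lambda^*$ and $(1+\epsilon)\lambda^*$ that bounds its congestion. It uses $O^*(\sqrt m)$ minimum-cost flow computations on networks with $\tilde O(m)$ arcs, and $O^*(\sqrt\rho\,m^{5/4}n^{1/2})$ additional time. The total time is

$$O^*\big(m^{3/2+o(1)}+\sqrt\rho\;m^{5/4}n^{1/2}\big).$$

The routing is represented implicitly, and a walk for any given pair can be sampled in expected $\tilde O(m)$ time.

*Proof.* First apply Lemma 6.5 to $d_0$, with $\rho=1$ and $\epsilon=\sigma=1/4$. Let $\lambda_0$ be the returned guess. By (3), $\lambda_0\le\frac54\kappa\lambda^*$. Lemma 3.1(b) gives a routing of $d_0$ with congestion at most $4\lambda_0$.

Next apply Lemma 6.5 to $d$ with $\sigma=\epsilon/\kappa$, and complete the result by Lemma 3.1(a). The congestion is at most

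$$(1+4\epsilon)\lambda+8\sigma\lambda_0=(1+O(\epsilon))\lambda^*.$$

We report the left side as our estimate. Dividing $\epsilon$ by a constant gives the stated accuracy.

There are $O^*(1)$ subproblems and iterations. The operation counts therefore follow from Lemmas 4.2, 6.3 and 6.4; note that $\rho\le\sqrt{\rho m}$.

To apply Theorem 2.1, delete the copies of cost above 1 from the router. The remaining costs are multiples of $\delta/n$, and we may take $1/\delta$ to be an integer. Round the router's capacities, and the values $\bar f(j)$, up to multiples of a sufficiently small inverse polynomial. This affects only the constants above. ∎

When the capacities are equal, hubs are unnecessary.

**Theorem 6.7** Suppose, in addition, that all arcs of $G$ have the same capacity. Then the same output can be found with high probability in $O^*(\sqrt\rho\,m^{3/2})$ time, with no minimum-cost flow computations.

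*Proof.* In each subproblem all arcs have a common capacity $\bar u$. We solve it by a single call of $\mathrm{Short}$ on $G$, with $\xi=\delta$. By Lemma 6.1, inequality (5) holds provided that all but $\delta$ units of $f^*$ use paths of at most $h$ arcs.

If $\bar u\le m^{-1/2}$, let $\nu=\max\{\bar u,\delta/m\}$ and $h=\lceil m\nu/\delta\rceil$. Since $\sum_e f^*(e)\le m\nu$, the proviso follows from Markov's inequality. The number of sweeps is $O^*(h+\sqrt{\rho h/\nu})=O^*(\sqrt{\rho m})$.

If $\bar u>m^{-1/2}$, take $h=n$ but perform only $R=\lceil\sqrt m\rceil$ rounds. Then $\omega\ge1/\delta\ge8$, while $g^i\le2$, so every $B_i$ is empty. Parts (a)–(c) of Lemma 6.1 used the value of $R$ only to bound the loss from truncation, so they still hold. Now $N=O^*(\sqrt\rho)$, and the number of sweeps is again $O^*(\sqrt{\rho m})$.

The rest of the analysis is unchanged. ∎

## 7 Remarks

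Consider demands that form a regular expander on $V$ with $k$ commodities, so that $\rho=n^2/k$. For fixed $\epsilon$, Theorem 6.6 improves on $mn$ when $k$ is polynomially larger than $n\sqrt m$. Theorem 6.7 does so when $k$ is polynomially larger than $m$. In this range, adding commodities lowers the running time.

Condition (3) is used only to complete a relaxed routing. Without it, Lemma 6.5 still routes all but a $\sigma\pi(v)$ amount of the demand leaving or entering each node $v$.

We have made no attempt to optimize the dependence on $\epsilon$. It would be interesting to bring it down to that of [5].

The gap between our two theorems comes from the rounds of $\mathrm{Short}$. Dividing a sampling budget among $R$ routings loses a factor of $\sqrt R$ in Lemma 4.3. We leave open whether $m^{3/2+o(1)}$ time suffices for the all-pairs problem with general capacities.
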